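# Exact statistics in a stream: Moments, memory and passes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A statistic that depends on the data only through a few sample moments can be computed exactly in one pass with little memory. We prove the converse for all analytic functionals of the empirical distribution. Suppose that there are $n$ data points, given to $L$ binary digits. If the functional is not a function of finitely many moments, then exact computation needs $n^{\Omega(1)}L$ bits for infinitely many $n$ and large $L$, even with randomization and any number of passes. If it is such a function, then the optimal one-pass memory is asymptotically $wL$, where $w$ is the least sum of degrees of a family of moments that determines it. For this class of statistics, the result answers Černý's question of which procedures can be performed exactly in a stream. We also obtain a local structure theorem for piecewise analytic statistics. In linear regression, we show that Černý's algorithms for least squares and residual moments are optimal including the leading constant, and that memory of order $p^4$ is necessary for the White and Jarque–Bera tests with $p$ regressors.

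## 1 Introduction

Suppose that a dataset has moderate dimension $p$ but too many rows to be stored. Černý [3] asked which data-analytic procedures can still be performed *exactly* if each row is read once, and the memory is linear in the length of the numbers and polynomial in $p$ and $\log n$. He proved that the median cannot. On the positive side, he gave algorithms for least squares and for a range of regression diagnostics.

His most unexpected examples are two-step procedures such as White's test. By definition, they fit a model in one pass and examine its residuals in another. Yet the second pass can be eliminated, because expanding the formulas leaves only sums of monomials in the data. All the algorithms in [3] work in this way. This raises three questions. Is there any other method of exact computation? Can the additional passes always be eliminated? And are the large tables of moments really needed?

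We answer these questions for *analytic functionals* of the empirical distribution. The class includes least squares, the White and Jarque–Bera statistics, M-estimators with analytic losses of positive curvature, and V-statistics with analytic kernels. Theorem 2.2 says the following.

- *There is no other method.* Exact computation in small memory is possible only for functions of finitely many polynomial moments.
- *In fixed dimension, the additional passes can always be eliminated.* It suffices that the exact result fits in memory. The price may be exponential in the dimension, and Section 5 shows that this price is unavoidable.
- *The tables are needed.* In one pass, no algorithm asymptotically beats the best table of moments, even by a constant factor.

The proofs are arithmetical. We perturb the data by integer patterns that are invisible to polynomials of low degree. Each nonzero derivative of the influence function then makes another block of $L$ digits of the result unpredictable. Section 3 turns this idea into an entropy inequality. Section 4 obtains the sharp one-pass bound by first showing that the retained information has the form of sums, and then counting the values of these sums.

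Several earlier results describe the structure of streaming algorithms. Feldman et al. [7] make deterministic algorithms for symmetric functions mergeable, and Li, Nguyen and Woodruff [11] reduce algorithms that support deletions to linear sketches. Neither result identifies the computable statistics. Braverman et al. [2] classify the approximability of functions of item frequencies, and Clarkson and Woodruff [4] give memory bounds for approximate least squares. The principle that a small summary must be additive goes back to the Pitman–Koopman–Darmois theorem [10]; an online counterpart for a specific update rule is in [12]. These last results count real parameters, and so cannot distinguish $\sum a_i^3$ from $\sum e^{a_i}$. We count bits, and the distinction becomes decisive.

Among our tools, bounding communication by a rank of derivatives is an idea of Abelson [1]. Building many distinct sums at separated scales follows Hanson, Roche-Newton and Rudnev [9], and Tarry–Escott patterns were applied to sumsets by Croot and Hart [5]. Section 3 has to work without any additive structure. Its conclusion resembles the theorems of Elekes–Rónyai type [6, 14], in which a polynomial with few values must have a special form. Those theorems give bounded growth exponents on arbitrary sets, whereas we need unbounded exponents on grids.

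## 2 Computational model and the classification

### 2.1 Formal definition

Fix a bounded open box $X\subset\mathbb R^p$ and write $B=2^L$. A point is *$L$-bit* if its coordinates lie in $B^{-1}\mathbb Z$, and *dyadic* if it is $L$-bit for some $L$. A *statistic* is a map $f:\Omega\to\mathbb R^q$, where $\Omega\subseteq X^n$ and both $\Omega$ and $f$ are invariant under permutations of the data points $a_1,\dots,a_n$.

For given $n$ and $L$, an algorithm with $S$ bits of memory has $2^S$ states. On reading a data point it changes its state by an arbitrary rule, which may depend on the time and on a random string drawn in advance. After the last pass, its result is an arbitrary function of the state and the random string. It *computes $f$ exactly* if, for each $L$-bit dataset $a\in\Omega$, the result equals $f(a)$ with probability at least $2/3$. Irrational values are no obstacle, since the state only has to determine them.

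Let $S_1(L)$ be the least memory with one pass, and $S_\infty(L)$ the least memory with any number of passes. Define the *rates*
$$\sigma(f)=\liminf_{L\to\infty}\frac{S_1(L)}L,\qquad \sigma_\infty(f)=\liminf_{L\to\infty}\frac{S_\infty(L)}L .$$
Then $\sigma_\infty(f)\le\sigma(f)\le np$. The model of [3] allows $O(Lp^k\log^kn)$ bits for a fixed $k$, so computability there implies $\sigma(f)=O(p^k\log^kn)$.

**Remark 1.** As in the algorithmic scheme of [3], the result is produced from the final state. We do not consider machines that write a long result to an external tape during their passes. Our upper bounds count the memory kept between data points, and they use the common denominator $B$.

### 2.2 Analytic functionals

Many statistics are defined only for data in general position. To allow for this, fix a nonzero real analytic function $\Delta$ on $X^m$. Let $\mathcal D$ be the set of finitely supported probability measures on $X$ whose support contains points $y_1,\dots,y_m$ with $\Delta(y_1,\dots,y_m)\ne0$. For least squares, $\Delta$ is the determinant of a square design matrix.

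A map $T:\mathcal D\to\mathbb R^q$ is an *analytic functional* if, for every number of atoms, $T(\sum_i\pi_i\delta_{y_i})$ is an analytic function of the weights and positions. At points where some weights are zero, this means that it has a local analytic extension. The associated statistics are
$$f_n(a)=T(P_a),\qquad P_a=\frac1n\sum_{i=1}^n\delta_{a_i},\qquad \Omega_n=\{a:P_a\in\mathcal D\}.$$

The open set $\Omega_n$ is connected when $n\ge3m$. Indeed, membership of a dataset is witnessed by at most $m$ positions, and the remaining points can move freely. To join two datasets, first place a tuple with $\Delta\ne0$ in $m$ positions used by neither witness.

The *influence function* [8] is
$$\varphi(z;P)=\frac{d}{d\tau}\,T\big((1-\tau)P+\tau\delta_z\big)\Big|_{\tau=0+}.$$
It is jointly analytic in $z\in X$ and in the weights and positions of $P$. For $P,P'\in\mathcal D$ and $P_\tau=(1-\tau)P+\tau P'$, the chain rule in the weights gives
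$$\frac d{d\tau}T(P_\tau)=\int\varphi(z;P_\tau)\,d(P'-P)(z). \tag{1}$$
Integrating (1) for a small displacement of one data point gives
$$\nabla_{a_i}f_n(a)=\tfrac1n\nabla_z\varphi(a_i;P_a). \tag{2}$$
Statements about vector-valued functions and their differentials are understood componentwise.

**Lemma 2.1.** *The value $T(P)$ is determined by $\int g_1\,dP,\dots,\int g_s\,dP$ if and only if every $\varphi(\cdot;P)$ lies in the span of $1,g_1,\dots,g_s$.*

*Proof.* Sufficiency follows from (1). Conversely, let $\nu$ be a finitely supported signed measure that annihilates $1,g_1,\dots,g_s$. If the support of $P$ contains that of $\nu$, then $T(P+\tau\nu)=T(P)$ for small $\tau$, so $\int\varphi(\cdot;P)\,d\nu=0$. Letting weights tend to zero extends this to all $P\in\mathcal D$. A function annihilated by every such $\nu$ lies in the stated span. □

### 2.3 The basic algorithm: accumulating moments

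A *moment* is an integral $\int g\,dP$, where $g$ is a polynomial with integer coefficients. Define the *weight* of $T$ by
$$w(T)=\min\Big\{\sum_j\deg g_j:\ T\text{ is determined by the moments }\textstyle\int g_j\,dP\Big\},$$
with $w(T)=\infty$ if no finite family suffices.

For $L$-bit data, $B^{\deg g}\sum_ig(a_i)$ is an integer of size $O(nB^{\deg g})$. Accumulating these integers takes $w(T)L+O(\log n)$ bits, with a constant depending on $T$. Hence
$$\sigma(f_n)\le w(T). \tag{3}$$
For example, the univariate variance has weight $1+2=3$.

### 2.4 The classification

**Theorem 2.2.** *Let $T$ be an analytic functional and $w=w(T)$.*

*(a) If $w=\infty$, there is $c>0$ such that $\sigma_\infty(f_n)\ge c\,n^{1/(p+4)}$ for infinitely many $n$.*

*(b) If $\sigma_\infty(f_n)\le\kappa$ for all $n$, then $T$ is determined by the moments of degree at most $\kappa$.*

*(c) If $w<\infty$ and $n\ge\max\{3m,\,3(w+2)^4\}$, then*
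$$w-\frac{3(w+2)^4}{n}\le\sigma(f_n)\le w .$$

In particular, let $p$ be fixed and let $T$ have a randomized multi-pass algorithm with $Ln^{o(1)}$ bits. Then it has a deterministic one-pass algorithm with $O(L+\log n)$ bits that only accumulates moments. The next statement lets the dimension grow, as in [3].

**Theorem 2.3.** *For each $p$, let $T^{(p)}$ be an analytic functional in dimension $p$, with $m$ bounded by a polynomial in $p$. The one-pass rates are bounded by a polynomial in $p$ and $\log n$ if and only if $w(T^{(p)})$ is bounded by a polynomial in $p$.*

## 3 Negative results for any number of passes

### 3.1 Notation and two lemmas

A *meromorphic* function is a quotient of analytic functions. A property holds *generically* if it holds outside the zero set of a nonzero analytic function. In the proofs, $L$ is large, and constants may depend on everything except $L$.

**Lemma 3.1** ([15]). *For $1\le j\le k$ there are $\alpha,\beta\in\mathbb Z^{k^2}$ such that $\sum_l\alpha_l^i=\sum_l\beta_l^i$ holds for $0\le i<j$ and fails for $i=j$.*

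For $j\ge3$, Theorem 1.3 of [15] gives such vectors of length at most $(j-1)^2+(j-1)-2$. For $j=1,2$, use $(1),(0)$ and $(0,2),(1,1)$. In each case we pad with zeros. We call $(\alpha,\beta)$ a *pattern of order $j$*. By Taylor's theorem, a smooth function $F$ satisfies
$$\sum_l\big[F(u+\alpha_l/B)-F(u+\beta_l/B)\big]=c_jB^{-j}F^{(j)}(u)+O(B^{-j-1}),\qquad c_j\ne0. \tag{4}$$

The second lemma connects different sample sizes. Let $n\ge3m$, and let $\mathcal U$ be a space of closed meromorphic 1-forms on $X$ with basis $\eta_1,\dots,\eta_u$, where $u<n$. Evaluation at $u$ generic points is injective on $\mathcal U$: choose the points one at a time, each reducing the kernel until it is zero. Write $\eta^{[n]}=\sum_i\eta(a_i)$, a 1-form on $X^n$.

We say that $\mathcal U$ *controls* $f_n$ if $df_n$ lies generically in the span of $\eta_1^{[n]},\dots,\eta_u^{[n]}$. Equivalently, all minors of order $u+1$ of the matrix with rows $df_n,\eta_1^{[n]},\dots,\eta_u^{[n]}$ vanish. Each minor is meromorphic on the connected set $\Omega_n$ and uses the columns of at most $u+1$ data points. By symmetry we obtain:

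(⋆) *It suffices to verify control on one nonempty open set, and for the columns of one set of $u+1$ data points.*

**Lemma 3.2.** *Let $n\ge3m$. Suppose that, for each $N=n,2n,4n,\dots$, the statistic $f_N$ is controlled by a space $\mathcal U_N$ of dimension at most $N/3$. Then $d\varphi(\cdot;P)\in\mathcal U_n$ for all $P\in\mathcal D$.*

*Proof.* We may assume that $T$ is scalar. We show by induction that $\mathcal U=\mathcal U_n$ controls all these $f_N$.

Suppose that it controls $f_N$. The space $\mathcal U+\mathcal U_{2N}$ has dimension at most $N$, so evaluation at the points of a generic $a\in\Omega_N$ is injective on it. Near these points, let $g$ be a vector of primitives of a basis of $\mathcal U_{2N}$. Put
$$G(x,x')=\sum_ig(x_i)+\sum_ig(x_i').$$
Both $G$ near $(a,a)$ and $x\mapsto G(x,x)$ near $a$ are submersions. Since $\mathcal U_{2N}$ controls $f_{2N}$, we have $f_{2N}=\Phi\circ G$ near $(a,a)$ for an analytic $\Phi$.

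For $v$ near $G(a,a)$, put $\eta_v=\nabla\Phi(v)\cdot dg\in\mathcal U_{2N}$, and write $v=G(x,x)$ with $x$ near $a$. The identity $f_N(x)=f_{2N}(x,x)$ gives $df_N(x)=2\eta_v^{[N]}(x)$. An element of $\mathcal U$ also represents $df_N(x)$, so injectivity forces $\eta_v\in\mathcal U$. By (⋆), $\mathcal U$ controls $f_{2N}$.

Now let $\eta_1,\dots,\eta_u$ be a basis of $\mathcal U$. By (2), the forms $d\varphi(\cdot;P),\eta_1,\dots,\eta_u$ become dependent when evaluated at $z_1,\dots,z_{u+1}$, provided that $P$ comes from a dataset of size $2^jn$ containing these points. Approximating weights, and letting the weights added at the $z_l$ tend to zero, gives this for every $P\in\mathcal D$ and all $z_l$ away from the poles. Fix generic $z_1,\dots,z_u$ and vary $z_{u+1}$. It follows that $d\varphi(\cdot;P)$ equals the unique element of $\mathcal U$ that agrees with it at $z_1,\dots,z_u$. □

### 3.2 The main negative result: A derivative of high order forces many values

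**Proposition 3.3.** *Let $P\in\mathcal D$ be the empirical distribution of $n$ points. Suppose that $\varphi(\cdot;P)$ has a nonzero derivative of order $d\ge1$ at an atom $y$ of $P$. If $R\ge2$ is an integer and $N$ is a multiple of $n$ with $N/n\ge d+d^3R$, then*
$$\sigma_\infty(f_N)\ge\frac{d(R-1)}{R+d}.$$

*Proof.* Pass to one component of $T$. Choose $e\in\mathbb Z^p$ with $\varphi^{(d)}(y;P)\ne0$, where $\varphi^{(j)}$ denotes the $j$-th derivative in $z$ in the direction $e$. Represent $P$ by $N$ points, so that a group of $N/n$ points lies at $y$.

*Step 1: making the lower derivatives nonzero.* Suppose that a group of $\mu\ge2$ points lies at $y$, and that $\varphi^{(i)}(y;P)\ne0$ for $j\le i\le d$, where $j\ge2$. Move the points of the group to $y+u_1e,\dots,y+u_\mu e$, and call the resulting distribution $P_u$. By symmetry in the $u_l$, there is a constant $b$ such that
$$\varphi^{(j-1)}(y+te;P_u)=\varphi^{(j-1)}(y;P)+t\,\varphi^{(j)}(y;P)+b\sum_lu_l+O(t^2+|u|^2). \tag{5}$$
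Set $u_1=\dots=u_{\mu-1}=t$. The linear part of (5) in $(t,u_\mu)$ is nonzero, whether or not $b=0$. So an arbitrarily small move makes $\varphi^{(j-1)}$ nonzero at a group of $\mu-1$ coincident points. The derivatives of orders $j,\dots,d$ stay nonzero there by continuity.

Do this $d-1$ times. Then move all points slightly to dyadic positions, keeping the group together. With the new $y$ and $P$, at least $d^3R$ points lie at $y$, and
$$\varphi^{(j)}(y;P)\ne0\qquad(j=1,\dots,d).$$

*Step 2: a random dataset.* From the group, select one single point and, for each $j=2,\dots,d$, $R$ clusters of $d^2$ points, all disjoint. Let $Y_0$ and $Y_{jt}$, for $t=1,\dots,R$, be independent and uniform on $B^{-1}\mathbb Z\cap[0,\varepsilon]$, where $\varepsilon>0$ is a small constant.

Move the single point to $y+Y_0e$. Move the points of cluster $(j,t)$ to
$$y+(Y_{jt}+\gamma_l/B)e,\qquad l=1,\dots,d^2,$$
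where an independent fair coin chooses $\gamma$ from the two vectors of a fixed pattern of order $j-1$. This is an $L$-bit dataset in $\Omega_N$.

Let $Z$ be its value of $f_N$, and put $Z_j=\lfloor B^jZ\rfloor$. Since $Z_j$ determines $Z_{j-1}$, the Shannon entropies, in bits, satisfy
$$H(Z)\ge H(Z_1)+\sum_{j=2}^dH(Z_j\mid Z_{j-1}). \tag{6}$$
By (2), $\partial Z/\partial Y_0$ is bounded away from zero. With all other choices fixed, each value of $Z_1$ therefore comes from $O(1)$ values of $Y_0$. Hence $H(Z_1)\ge L-O(1)$.

*Step 3: flipping one coin.* Fix $j\ge2$. Let $P_Y$ be the empirical distribution with all the offsets $\gamma_l/B$, in all clusters, removed. Put
$$\psi_t=\varphi^{(j-1)}(y+Y_{jt}e;P_Y),\qquad\Psi_t=\lfloor B\psi_t\rfloor .$$
Let $Z'$ be the value of $f_N$ after the coin of cluster $(j,t)$ is flipped, and put $Z_i'=\lfloor B^iZ'\rfloor$. Integrate (1) between the two empirical distributions and apply (4). Every intermediate distribution is obtained from $P_Y$ by moving mass through distances $O(1/B)$. Thus
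$$Z'-Z=\pm\frac{c_{j-1}}{N}\,B^{1-j}\psi_t+O(B^{-j}).$$

This has two consequences. First, $Z$ determines $Z_{j-1}'$ up to $O(1)$ possibilities. Second, the pair $(Z,Z_j')$ determines $\Psi_t$ up to $O(1)$ possibilities. Also, $Z'$ has the same distribution as $Z$. Therefore
$$\begin{aligned}H(\Psi_t\mid Z)&\le H(Z_j'\mid Z)+O(1)\\&\le H(Z'_{j-1}\mid Z)+H(Z_j'\mid Z_{j-1}')+O(1)\\&\le H(Z_j\mid Z_{j-1})+O(1).\end{aligned}\tag{7}$$

*Step 4: averaging over the clusters.* Apply (5) at the present $y$ and $P$. The term with $b$ cancels in $\psi_t-\psi_R$, whose linear part is thus $\varphi^{(j)}(y;P)(Y_{jt}-Y_{jR})$. For small $\varepsilon$, and with the other variables fixed, the map $(Y_{jt})_{t<R}\mapsto(\psi_t-\psi_R)_{t<R}$ is uniformly bi-Lipschitz. Hence
$$H(\Psi_1,\dots,\Psi_R)\ge(R-1)L-O(1).$$
Summing (7) over $t$ gives
$$R\,H(Z_j\mid Z_{j-1})\ge H(\Psi_1,\dots,\Psi_R\mid Z)-O(1)\ge(R-1)L-H(Z)-O(1).$$
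The same lower bound holds for $R\,H(Z_1)$. Substituting in (6), we obtain
$$(R+d)H(Z)\ge d(R-1)L-O(1).$$

Finally, choose one dataset for each possible value of $Z$. For some fixed random string, an exact algorithm succeeds on at least two thirds of them, and these must end in different states. Thus $S\ge H(Z)-1$, whatever the number of passes. □

*Proof of Theorem 2.2(a).* Suppose that the conclusion fails. Then
$$\varepsilon_n=\sup_{N\ge n}\sigma_\infty(f_N)\,N^{-1/(p+4)}\longrightarrow0 .$$
Let $P$ be the empirical distribution of $n$ points, and let $\varphi(\cdot;P)$ have a nonzero derivative of order $d\ge1$ at an atom. Proposition 3.3, with $R=d+2$ and $N=4nd^4$, gives
$$d/2\le\varepsilon_n(4nd^4)^{1/(p+4)},\qquad\text{that is,}\qquad d^p\le4(2\varepsilon_n)^{p+4}n .$$
So the Taylor series of $\varphi(\cdot;P)$ terminates. By analyticity, $\varphi(\cdot;P)$ is a polynomial of degree at most $d_n$, where $d_n$ is independent of $P$ and $d_n^p=o(n)$.

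By (2), the differentials of the polynomials of degree at most $d_n$ control $f_n$. They form a space of dimension at most $(d_n+1)^p=o(n)$. Lemma 3.2, applied with one large $n$, shows that *all* influence functions are polynomials of degree at most $d_n$. Lemma 2.1 gives $w<\infty$, a contradiction. □

*Proof of Theorem 2.2(b).* Letting $R\to\infty$ in Proposition 3.3 gives $d\le\kappa$. Hence $\varphi(\cdot;P)$ is a polynomial of degree at most $\kappa$ whenever $P$ has rational weights, and by continuity for every $P$. Apply Lemma 2.1. □

## 4 The exact cost of one pass

### 4.1 Notation and a decoding lemma

Until Section 4.4, $f$ is an arbitrary statistic that is analytic on a product of open boxes $U=U_1\times\dots\times U_n\subseteq\Omega$. It need not come from a functional.

For a set of indices $I$, write $a_I=(a_i)_{i\in I}$, and let $d_I$ be the differential in these variables. For disjoint $I,J$, let $W_{I,J}(a)$ be the span of the covectors $d_If_c(a')$, where $f_c$ is a component of $f$ and $a'\in U$ agrees with $a$ outside $J$.

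Let $\operatorname{rk}(I,J)$ be the maximal dimension of this space. It is attained generically and is monotone in both arguments. When $J$ is the complement of $I$, we write $W_I(a_I)$ and $\operatorname{rk}(I)$.

**Lemma 4.1.** *(i) $\operatorname{rk}(I)\le\sigma(f)$.*

*(ii) Suppose that, near a generic point $a_I^0$, the space $W_I$ is spanned by the differentials of the components of an analytic map $G$. Then, in some product neighborhood of $a_I^0$, the map $G$ takes $O(2^{S_1(L)})$ values on $L$-bit points.*

*Proof.* Put $r=\operatorname{rk}(I)$; the case $r=0$ is trivial. By symmetry, the points $a_I$ may arrive first. For a generic choice of $r$ continuations $b$, the differentials $d_If(a_I^0,b)$ span $W_I(a_I^0)$. We can therefore choose dyadic continuations $b_1,\dots,b_{3r}$ such that any $r$ of them have this property.

For $|K|=r$, put $F_K(x)=(f(x,b_k))_{k\in K}$. Near $a_I^0$, these maps have constant rank and their differentials have the same kernel. By the constant rank theorem they have the same level sets in a small product neighborhood. In case (ii), so does $G$.

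Choose one $L$-bit prefix from each level set that contains one. For each prefix, the expected number of correct answers among the $3r$ continuations is at least $2r$. So at least $r$ answers are correct with probability at least $1/2$. Fix a random string for which this happens for half of the prefixes. Each of these prefixes is determined by the state it produces and a set $K$ of correct answers. Hence there are at most $2^{S_1(L)+3r+1}$ prefixes, which proves (ii).

For (i), take $a_I^0$ dyadic. A small $r$-dimensional coordinate cube through it, transversal to the level sets, meets each of them at most once. The cube contains at least $cB^r$ points that are $L$-bit. □

### 4.2 Small rank forces sums

**Proposition 4.2.** *Let $s=\max_I\operatorname{rk}(I)$. There are a set $M$ of at least $n-3s$ indices and closed meromorphic 1-forms $\omega_i^1,\dots,\omega_i^s$ on $U_i$, for $i\in M$, with the following property. For each $M'\subseteq M$, the space $W_{M'}$ is generically spanned by the $s$ forms $\sum_{i\in M'}\omega_i^k(a_i)$.*

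*Proof.* We may assume $s\ge1$.

*Step 1: there are disjoint $I,J$, each of size at most $s$, with $\operatorname{rk}(I,J)=s$.* Take a set of rank $s$, and $s$ coordinates on which its space $W$ projects isomorphically at some point. Let $I$ consist of the indices to which these coordinates belong. Then $\operatorname{rk}(I)=s$.

We build $J$ from the empty set. Suppose that no new index $j$ increases $\operatorname{rk}(I,J)$. On a small box around a generic point we then have $W_{I,J}=W_{I,J\cup\{j\}}$ for every such $j$, so $W_{I,J}$ depends only on $a_I$ there. It contains $d_If(a_I,b)$ for an open set of continuations $b$, hence for all of them by analyticity. Thus $\operatorname{rk}(I,J)=s$. Until this happens we can add an index that raises the rank, so at most $s$ indices are needed.

*Step 2: separating the variables.* Let $M_0$ be the complement of $I\cup J$. Choose $s$ coordinates $z$ of $a_I$, components $c_l$, and values $b_l$ of $a_J$, so that the functions
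$$F_l=f_{c_l}(a_I,a_{M_0},b_l),\qquad l=1,\dots,s,$$
have a generically nonsingular Jacobian $D=\partial F/\partial z$. Where $D$ is nonsingular, let $\omega^k$ be the $k$-th row of $D^{-1}d_{M_0}F$.

Fix $i\in M_0$. The space $W_{I\cup\{i\}}(a_I,a_i)$ has dimension at most $s$ and projects onto the $z$-coordinates, so this projection is bijective. The $k$-th row of $D^{-1}d_{I\cup\{i\}}F$ is the unique element of this space whose $z$-part is the $k$-th unit vector. Consequently, *the $i$-th block of $\omega^k$ depends only on $a_I$ and $a_i$*. The same uniqueness shows that, for every component $c$ and every value of $a_J$,
$$d_{M_0}f_c=\sum_k\frac{\partial f_c}{\partial z_k}\,\omega^k .$$
So the $\omega^k$ span $W_{M_0,J}$.

The space $W_{M_0}$ is the sum of the spaces $W_{M_0,J}$ over all values of $a_I$, and a dense set of values suffices. At one generic $a_{M_0}$, choose a basis of $W_{M_0}$ among the forms $\omega^k$, with $a_I$ frozen at various values. These forms remain a basis generically. Each is a sum of meromorphic forms in the individual $a_i$. Rename them, pad them with zeros to obtain $s$ forms, and collect them in the vector $\omega=\sum_{i\in M_0}\omega_i(a_i)$.

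*Step 3: closedness.* Near a generic point, $W_{M_0}$ also has a basis of exact forms $dh_l$. Writing $\omega=\sum_lC_l\,dh_l$ gives $d\omega=\sum_ldC_l\wedge dh_l$. Hence $d\omega$ vanishes on pairs of vectors from $\ker\omega$.

Choose a maximal family of coordinate vectors $e_1,\dots,e_t$ that belong to *distinct* data points and have generically independent images $\omega(e_l)$. Then $t\le s$. Remove these $t$ indices from $M_0$ to obtain $M$.

Let $u,v$ be coordinate vectors of a data point $i\in M$. By maximality, at a generic point we can add combinations of the $e_l$ to them and obtain $u',v'\in\ker\omega$. Now $d\omega=\sum_jd\omega_j$ has no terms that mix different data points, and $d\omega(e_l,e_l)=0$. Therefore
$$d\omega_i(u,v)=d\omega(u',v')=0 .$$

Finally, $W_{M'}$ is the sum of the projections of $W_{M_0}$ as $a_{M_0\setminus M'}$ varies over a dense set. These projections are generically spanned by the stated forms. □

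### 4.3 Exactness forces polynomials

For a set $A$, write $hA$ for the set of sums of $h$ elements of $A$. Consider finitely many analytic maps $g_i$ from bounded open boxes in $\mathbb R^p$ to $\mathbb R^s$, and let $A_i$ be the image under $g_i$ of the $L$-bit points. By a *derivative of order $d$* we mean a vector $\partial_e^dg_i(y)$ with $y$ dyadic and $e\in\mathbb Z^p$.

**Lemma 4.3.** *Suppose that there are $k$ derivatives with orders in $\{1,\dots,k\}$ such that, for each order, those of that order are linearly independent. Then the set $C=\bigcup_i(A_i-A_i)$ satisfies $|k^3C|\ge cB^k$ for some $c>0$.*

*Proof.* Let the $t$-th derivative be $v_t=\partial_e^dg_i(y)$. If $d=1$, put $\chi_t(u)=g_i(y+ue)-g_i(y)$. If $d\ge2$, let $\chi_t(u)$ be the left side of (4) for $F(u)=g_i(y+ue)$ and a pattern of order $d-1$. On $[0,\varepsilon]$ we have, with $c_0=1$,
$$\chi_t'(u)=c_{d-1}B^{1-d}\big(v_t+O(\varepsilon+1/B)\big).$$
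For $u_t\in B^{-1}\mathbb Z\cap[0,\varepsilon]$, the sum $\sum_t\chi_t(u_t)$ belongs to $k^3C$.

Compare two different choices of $(u_t)$, and let $d$ be the least order at which they differ. By linear independence, the terms of order $d$ change the sum by a vector of norm at least $c'B^{-d}$. The terms of higher order change it by at most $c''\varepsilon B^{-d}$. Here $c',c''>0$ do not depend on a sufficiently small $\varepsilon$. For small $\varepsilon$, all the sums are therefore distinct. □

We use the Plünnecke–Ruzsa inequality [13] in the following form. If $\Sigma$ and $A$ are finite nonempty subsets of an abelian group and $|\Sigma+A|\le K|\Sigma|$, then $|hA-hA|\le K^{2h}|\Sigma|$.

**Proposition 4.4.** *Suppose that $|\sum_iA_i|\le B^{\sigma+o(1)}$ along an infinite sequence of $L$, and let $0<\xi\le1$. After at most $2\sigma(\sigma+2)^3/\xi$ indices are discarded, we have*
$$g_i=\mathrm{const}_i+\sum_j\lambda_jQ_{ij},$$
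*where $\lambda_j\in\mathbb R^s$, the $Q_{ij}$ are integer polynomials of degree at most $d_j$, and $\sum_jd_j\le\sigma+\xi$.*

*Proof.* Put $k=\lfloor\sigma+\xi\rfloor+1$, $h=k^3$ and $\eta=\xi/(2h)$. Start with $\Sigma=\{0\}$. While some unused index satisfies $|\Sigma+A_i|\ge B^\eta|\Sigma|$, replace $\Sigma$ by $\Sigma+A_i$ and discard $i$. Since $|\Sigma|\le B^{\sigma+o(1)}$, for large $L$ there are at most $\sigma/\eta\le2\sigma(\sigma+2)^3/\xi$ steps. Pass to a subsequence on which the discarded set is fixed. If no index remains, we are done.

The union $A$ of the remaining sets $A_i$ satisfies $|\Sigma+A|=O(B^\eta|\Sigma|)$. Hence
$$|hA-hA|\le B^{\sigma+\xi+o(1)}=o(B^k).$$
So the remaining maps cannot satisfy the hypothesis of Lemma 4.3.

It follows that they are polynomials of degree less than $k$. Otherwise one of them would have a nonzero derivative of each order $1,\dots,k$.

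For $d\ge1$, let $\Lambda_d\subset\mathbb R^s$ be the span *over $\mathbb Q$* of the coefficient vectors of all monomials of degree at least $d$ in these polynomials. Choose a $\mathbb Q$-basis $\lambda_1,\dots,\lambda_r$ of $\Lambda_1$ and integers $d_j\ge1$ such that each $\Lambda_d$ is spanned by $\{\lambda_j:d_j\ge d\}$. After rescaling the $\lambda_j$, we obtain the stated expansion, with integer polynomials $Q_{ij}$ of degree at most $d_j$.

The map $(t_j)\mapsto\sum_jt_j\lambda_j$ is injective on $\mathbb Q^r$. Thus replacing each $g_i$ by $Q_i=(Q_{i1},\dots,Q_{ir})$ does not change $|k^3C|$, and the maps $Q_i$ cannot satisfy the hypothesis of Lemma 4.3 either.

A real linear functional annihilates all derivatives of order $d$ of the $Q_i$ exactly when it annihilates all their coefficient vectors of degree at least $d$. These derivatives therefore span a real space of dimension $\#\{j:d_j\ge d\}$. Summed over $d$, the dimensions give $\sum_jd_j$. This sum must be less than $k$, so it is at most $\sigma+\xi$. □

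We obtain a structure theorem that requires only local analyticity. It applies, for example, to statistics defined by maxima, thresholds or trimming.

**Theorem 4.5.** *Let $f$ be any statistic, let $\sigma=\sigma(f)$ and let $0<\xi\le1$. Near almost every dataset at which $f$ is analytic,*
$$f(a)=\Phi\Big(a_E,\ \sum_{i\notin E}Q_{i1}(a_i),\ \dots,\ \sum_{i\notin E}Q_{ir}(a_i)\Big).$$
*Here $\Phi$ is analytic, $|E|\le2(\sigma+2)^4/\xi$, and the $Q_{ij}$ are integer polynomials with $\sum_j\max_i\deg Q_{ij}\le\sigma+\xi$.*

*Proof.* Cover the set where $f$ is analytic by countably many product boxes. On each, apply Proposition 4.2, where $s\le\sigma$ by Lemma 4.1(i). Near a generic point, choose primitives $g_i$ of $\omega_i$ and put $G=\sum_{i\in M}g_i(a_i)$. By the constant rank theorem, $f$ is locally an analytic function of $G$ and of the points outside $M$.

After shrinking the boxes, Lemma 4.1(ii) supplies the hypothesis of Proposition 4.4. Let $E$ consist of the discarded indices and those outside $M$. Then
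$$|E|\le3\sigma+2\sigma(\sigma+2)^3/\xi<2(\sigma+2)^4/\xi. \tag{8}$$
□

### 4.4 The memory formula

**Proposition 4.6.** *Let $T$ be an analytic functional, let $\sigma=\sigma(f_n)$ and let $0<\xi\le1$. Suppose that $n\ge\max\{3m,\,3(\sigma+2)^4/\xi\}$ and that $\sigma(f_N)\le N/12$ for $N=2n,4n,\dots$. Then $w(T)\le\sigma+\xi$.*

*Proof.* The assumptions also give $n\ge48$ and $\sigma\le n/12$. Let $N=2^jn$ with $j\ge0$. Apply Proposition 4.2 to $f_N$, with $U_i=X$ for $i\le N-m$, and with the last $m$ boxes chosen so that $\Delta\ne0$ on their product. Remove the last $m$ indices from $M$. By Lemma 4.1(i) we have $s\le N/12$, so
$$|M|\ge2N/3-3s\ge2s+2 .$$

We claim that $\omega_i^k$ does not depend on $i\in M$. Suppose that $\eta=\omega_i^k-\omega_{i'}^k\ne0$. The family of spaces $W_M$ is invariant under permutations of $M$. Subtracting from $\sum_l\omega_l^k(a_l)$ its image under the transposition of $i$ and $i'$ shows that $\eta(a_i)-\eta(a_{i'})\in W_M$ generically. By symmetry the same holds for every pair of indices in $M$. Taking $s+1$ disjoint pairs gives $s+1$ independent elements of $W_M$, which is impossible.

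Let $\mathcal U_N$ be the span of the common forms. Its dimension is at most $s$, and it controls $f_N$ by (⋆). Lemma 3.2 now gives $d\varphi(\cdot;P)\in\mathcal U_n$ for all $P$.

Take $N=n$, and apply Lemma 4.1(ii) and Proposition 4.4 to local primitives of the common forms, as in the preceding proof. Since $n-m\ge2(\sigma+2)^4/\xi$, the count (8) shows that some index $i\in M$ is not discarded. On its box, every form in $\mathcal U_n$ is a real linear combination of the $dQ_{ij}$. These identities extend to $X$ by analytic continuation. By Lemma 2.1, the moments $\int Q_{ij}\,dP$, for this one $i$, determine $T$. Their degrees sum to at most $\sigma+\xi$. □

*Proof of Theorem 2.2(c).* The upper bound is (3). For the lower bound, apply Proposition 4.6 with $\xi=3(w+2)^4/n$. Its hypotheses follow from (3). □

*Proof of Theorem 2.3.* One direction is (3). For the other, suppose that $\sigma(f_N^{(p)})\le C(p\log N)^k$. There is $n\ge3m$, bounded by a polynomial in $p$, such that $3(C(p\log N)^k+2)^4\le N$ for all $N\ge n$. Proposition 4.6 with $\xi=1$ gives $w(T^{(p)})\le C(p\log n)^k+1$. □

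**Remark 2.** Lemma 4.1(i) also holds for algorithms that may err by $2^{-L}$. Indeed, the maps $F_K$ are bi-Lipschitz on the transversal cube, so approximate answers leave $O(1)$ candidates there. The first three paragraphs of the proof of Proposition 4.6 use the algorithm only through that bound. Consequently, an analytic functional that is not determined by finitely many sample means has one-pass rate above $n/12$ for infinitely many $n$, even with this error. A nonpolynomial mean such as $\frac1n\sum e^{a_i}$ is an intermediate case. It can be approximated with $O(L+\log n)$ bits, but Theorem 2.2(a) excludes its exact computation in small memory.

## 5 Linear regression and residuals

Let the data points be $(x,y)\in(-1,1)^{p+1}$, where $x$ contains $p$ regressors. With expectations taken under $P$, put
$$\boldsymbol J=\mathbb E\,xx^{\mathrm T},\qquad\theta=\boldsymbol J^{-1}\mathbb E\,xy,\qquad r=y-x^{\mathrm T}\theta,\qquad\mu_\ell=\mathbb E\,r^\ell .$$
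The datasets used below are scaled into the box, which does not change $\theta$.

Suppose that the span $V$ of the constants and the influence functions consists of polynomials. Let $V_{<d}$ be its subspace of degree less than $d$. By Lemma 2.1, a family of moments that determines $T$ has at least $\dim(V/V_{<d})$ members of degree at least $d$. Thus
$$w(T)\ge\sum_{d\ge1}\dim(V/V_{<d}). \tag{9}$$
Equality holds when $V$ is spanned by monomials.

### 5.1 Least squares and higher moments

**Proposition 5.1.** *We have $w(\theta)=p(p+3)$, $w(\mu_2)=(p+1)(p+2)$ and, for $\ell\ge3$,*
$$w(\mu_\ell)=\ell\binom{p+\ell}{\ell}+p(p+3).$$

*Proof.* The influence function of $\theta$ is $\boldsymbol J^{-1}xr$. As $P$ varies, its components span the $p(p+3)/2$ monomials $x_jy$ and $x_jx_k$. The influence function of $\mu_\ell$ is
$$r^\ell-\ell\,(c^{\mathrm T}x)\,r-\mu_\ell,\qquad c=\boldsymbol J^{-1}\mathbb E[r^{\ell-1}x].$$
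A perfect fit has $c=0$ and allows any $\theta$. The powers $(y-x^{\mathrm T}\theta)^\ell$ span all forms of degree $\ell$, so $V$ contains these forms. For $\ell=2$, the vector $c$ is always zero.

For $\ell\ge3$, the dataset $(e_1,2),(e_1,-1),(e_1,-1),(e_2,0),\dots,(e_p,0)$ has $\theta=0$ and $c\ne0$. Invertible linear changes of $x$, and additions of linear functions of $x$ to $y$, produce every direction of $c$ together with every $\theta$. So $V$ is spanned by $1$, the monomials of degree $\ell$, and the monomials $x_jy$ and $x_jx_k$. Apply (9). □

These are precisely the moments stored in Proposition 4.1 and Lemma 5.3 of [3]. By Theorem 2.2(c), those algorithms have asymptotically optimal rate, including the constant.

Section 5.2 of [3] gives no algorithm for $\mu_\ell$ whose exponent in $p$ is independent of $\ell$, and no proof that none exists. Theorem 2.2(c) supplies the proof. For fixed $\ell$ it gives a rate of order $p^\ell$, already when $n$ is polynomial in $p$.

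**Remark 3.** Two passes compute $\mu_\ell$ at rate at most $p(p+3)+\ell(2p+1)$. The first pass stores the least-squares moments. The second sums the $\ell$-th powers of $\det(n\boldsymbol J)\,r_i$, which is an integer polynomial of degree $2p+1$ in the data. For $\ell=p$, this is $O(p^2)$, against a one-pass rate of at least $2^p$ for large $n$. Thus eliminating a pass can cost exponentially much in the dimension.

### 5.2 The Jarque–Bera and White tests

Up to factors depending on $n$, the two statistics studied in [3] are
$$T_{\mathrm{JB}}=\frac{\mu_3^2}{\mu_2^3}+\frac14\Big(\frac{\mu_4}{\mu_2^2}-3\Big)^2,\qquad T_{\mathrm W}=\min_\psi\mathbb E\,(r^2-z^{\mathrm T}\psi)^2,$$
where $z$ lists the monomials in $x$ of degree at most two. They are analytic functionals, with $\Delta$ a determinant of rows $(x,y)$ and of rows $z$, respectively.

**Proposition 5.2.** *Both functionals have weight $p^4/6+O(p^3)$.*

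*Proof.* Both are determined by the moments of degree at most four, which gives the upper bound.

The quartic part of the influence function of $T_{\mathrm{JB}}$ is $(\mu_4/\mu_2^2-3)\,r^4/(2\mu_2^2)$. Take a dataset whose residual kurtosis differs from $3$. Adding linear functions of $x$ to $y$ preserves the kurtosis and produces every $\theta$. For $T_{\mathrm W}$, a perfect fit has $\psi=0$ and influence function $r^4$, again with arbitrary $\theta$.

In both cases the quartic parts span all quartic forms. By (9), $w\ge4\binom{p+4}4$. □

### 5.3 M-estimators

Let $\rho$ be analytic on $\mathbb R$, with $\rho''>0$ and $\rho(t)\to\infty$ as $|t|\to\infty$. The minimizer of $\mathbb E\,\rho(y-x^{\mathrm T}\theta)$ is an analytic functional, by the implicit function theorem. With $r$ now denoting its residual, its influence function is
$$\big(\mathbb E[\rho''(r)xx^{\mathrm T}]\big)^{-1}x\,\rho'(r).$$
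By Lemma 2.1, its weight is finite exactly when $\rho$ is a polynomial. In particular, the estimators with the robust losses $\sqrt{1+t^2}$ and $\log\cosh t$ cannot be computed exactly with $Ln^{o(1)}$ bits in any number of passes.

## 6 Conclusions

For an analytic functional, exact computability in a stream can be read from the influence functions: they must be polynomials of bounded degree. The same condition decides the matter for any number of passes. So the one-pass form of White's test is an instance of a general fact. When the condition holds, the one-pass memory per input digit converges to the integer $w(T)$, and accumulating moments attains it.

Two classes of procedures remain outside the classification. For statistics that are only piecewise analytic, or that do not come from a functional, Theorem 4.5 gives a necessary local condition. It is not sufficient, as the median shows. Statistics that depend on the order of the observations, such as those of Durbin–Watson and Breusch–Godfrey, are not covered. It is natural to ask whether sums of lagged monomials, together with iterated sums, play for them the role that moments play here.
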